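# Treatment Timing in Place of Pretreatment Trends: Event-study with Latent Types and Proportional Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a type-specific parallel trend assumption, untreated outcomes move in parallel only among units that share a latent type. Existing methods learn about the type from pretreatment outcomes. We show that treatment timing can be used instead. Suppose there is no anticipation and timing follows a proportional hazard model, with an unknown baseline and a type-specific multiplier bounded away from zero and infinity. If treatment dates are recorded exactly, are continuously distributed and continue past the outcome date, the ATT is identified from one baseline outcome. Types may be continuous and unseparated, and serial dependence is unrestricted. Given known bounds on the multiplier, the trends and a second moment, we construct a confidence interval with uniform finite-sample coverage. Its length is at most $n^{-1/2+o(1)}$ in probability at every fixed data generating process, even where the hazard model is unidentified. Order $\log n$ well-spread treatment dates suffice for this rate. We also show that the $o(1)$ term cannot be removed in general.

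**Keywords**: event-study, difference-in-differences, latent types, mixed proportional hazard, honest inference

**JEL classification codes**: C14, C21, C23, C41

## 1 Introduction

An event-study compares units that are already treated with units that are not yet treated. The comparison fails when the same unobserved characteristics determine both how early a unit is treated and how its outcome would have evolved. Shin (2024) addresses this by requiring parallel trends only conditional on a latent type $k_i$:

$$
\mathbf E[Y_{it}(\infty)-Y_{i0}(\infty)\mid k_i,E_i]=\delta_t(k_i). \tag{1}
$$

Here $Y_{it}(\infty)$ is the untreated potential outcome and $E_i$ is the treatment date. He then recovers each unit's type from its pretreatment history. This takes finitely many types, well-separated pretreatment trends, weakly dependent and thin-tailed errors, and a pretreatment period whose length grows as a power of the sample size $n$. It cannot help when the panel is short, or when types begin to diverge only after the rollout starts.

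This paper asks whether (1) can support precise inference without any pretreatment trend. We show that it can under a model for treatment timing. The leading case is the mixed proportional hazard model,

$$
\Pr\{E_i>e\mid k_i\}=\exp\big(-v(k_i)\Lambda(e)\big), \tag{2}
$$

with $v$ bounded away from zero and infinity. The baseline $\Lambda$, the distribution of types and the relation between $v(k)$ and $\delta_t(k)$ are all unknown. No covariate or instrument is needed.

The source of identification is variation within the control group. Units untreated at date $t$ differ in how much longer they remain untreated, and those who wait longer are more heavily selected on type. Their outcome changes up to date $t$ therefore trace a curve that relates trends to selection. Under (2), the observed part of the curve determines the part that belongs to the treated units (Theorem 1). We need the later treatment dates, but no outcome after date $t$.

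Our main result, Theorem 2, is that this extrapolation costs less than any power of $n$. We construct a confidence interval that is valid for every sample size over the whole model, given known bounds on $v$, the trends and a second moment. At every fixed data generating process with enough later treatment dates, its length is at most $n^{-1/2+o(1)}$ in probability. The interval can also allow (2) to be wrong by a known amount $\eta$, at a cost of at most $\eta^{1-o(1)}$. The $o(1)$ terms may depend on the data generating process. With exact dates we also prove a slower polynomial rate that is uniform.

This rate is unexpected for two reasons. The curve typically has complex singularities, and extrapolation over a class of such functions ordinarily loses a power of $n$. Also, the change of variable that removes the singularities depends on $\Lambda$, which need not be identified. Theorem 3 shows that the $o(1)$ term is necessary, and that a power of $n$ can be lost if (2) is replaced with an ordered logit model. Theorem 4 returns to finitely many types. It identifies type-specific dynamic effects under a rank condition, when those effects are the same across cohorts.

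The paper contributes to the literature on panel data with latent heterogeneity. Bonhomme and Manresa (2015), Shin (2024) and Deaner, Hsiang and Zeleneev (2026) rely on long histories. Short-panel methods restrict the outcome process instead. Ishimaru (2026) imposes completeness on pretreatment outcomes as measurements of the type, and Ahn and Kasahara (2026) use a finite mixture of Markov chains. Callaway and Tsyawo (2023) are closest to us, since they also exploit differences among later cohorts. They assume a linear factor model, with the number of factors limited by the available periods and cohorts. Our assumptions and those of these papers are not nested: we restrict timing, and in return need neither pretreatment trends nor a bound on the dimension of the type.

The paper also relates to work that models timing. Athey and Imbens (2022) assume random treatment dates, and Shaikh and Toulis (2021) assume a proportional hazard in observed covariates. Abbring and van den Berg (2003) use timing to separate treatment effects from unobserved selection when the outcome is a second mixed proportional hazard duration. Wu and Carroll (1988) link latent slopes to dropout times parametrically. Laplace transform arguments are standard in duration analysis (Elbers and Ridder, 1982). Extrapolation of analytic and entire functions of a *known* argument is studied by Demanet and Townsend (2019) and Batenkov, Demanet and Mhaskar (2019). Our main technical step, Lemma 2, handles an unknown argument. To our knowledge, that lemma and its consequences for (1) are new.

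Section 2 presents the model and identification. Section 3 defines the procedure and Section 4 gives its properties. Section 5 treats finitely many types. Proofs are in the Appendix.

## 2 Model

Units $i=1,\dots,n$ are iid. Each has a treatment date $E_i\in(0,\infty]$, potential outcomes $Y_{it}(e)$ and a type $k_i$ in an arbitrary measurable space. The observed outcome is $Y_{it}=Y_{it}(E_i)$, and nobody is treated at the baseline date $0$.

Fix an outcome date $t>0$, a cohort $(a,b]$ of positive probability with $0\le a<b\le t$, and a follow-up horizon $\tau>t$. The parameter of interest is

$$
\theta=\mathbf E[Y_{it}-Y_{it}(\infty)\mid a<E_i\le b].
$$

We observe $Z_i=Y_{it}-Y_{i0}$ and the indicators $\mathbf 1\{E_i>e\}$ for $e$ in a set of recorded dates $\mathcal E\subset[0,\tau]$. This set contains $0,a,b,t,\tau$. We say that dates are *exact* when $\mathcal E=[0,\tau]$.

**Assumption 1** (Type-Specific Parallel Trend). *Equation (1) holds.*

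**Assumption 2** (No Anticipation). *For $s\in\{0,t\}$, $\mathbf E[Y_{is}-Y_{is}(\infty)\mid k_i,E_i]=0$ on the event $\{E_i>s\}$.*

These are the two causal assumptions of Shin (2024), imposed at two dates only.

To state the timing model, let $O\subset\mathbb C$ be a connected open set containing $[0,1]$. Let $\mathcal G$ be a known family of holomorphic functions on $O$ that is compact under locally uniform convergence. Each $G\in\mathcal G$ maps $[0,1]$ into itself, with $G(0)=1$ and $G'<0$ on $[0,1]$. We call $\mathcal G$ *entire* when $O=\mathbb C$.

**Assumption 3** (Common Clock). *There are a nondecreasing $\Lambda:[0,\tau]\to[0,1]$ with $\Lambda(0)=0$ and a measurable map $k\mapsto G_k\in\mathcal G$ such that*

$$
\Pr\{E_i>e\mid k_i\}=G_{k_i}(\Lambda(e)),\qquad 0\le e\le\tau .
$$

**Assumption 4** (Moments). *For a known $M\ge1$, $|\delta_t(k_i)|\le M$ and $\mathbf E[Z_i^2]\le M^2$.*

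The clock $\Lambda$ is unknown and need not be smooth. Three examples of $\mathcal G$ are the following.

- *Proportional hazards.* $G(x)=\exp(-vx)$ with $0<\underline v\le v\le\bar v$. This family is entire. With $\Lambda(\tau)=1$, the bounds say that each type's probability of treatment by $\tau$ is bounded away from zero and one.
- *Crossing hazards.* $G(x)=\exp\big(-\int_0^x\exp q(u)\,du\big)$, where $q$ is a type-specific polynomial of bounded degree with bounded coefficients. This family is also entire.
- *Ordered logit.* $G(x)=1/(1+vx)$ with $0<\underline v\le v\le\bar v$. This family is not entire.

Define the observable functions

$$
S(e)=\Pr\{E_i>e\},\qquad m(e)=\mathbf E[Z_i\mathbf 1\{E_i>e\}],
$$

and the latent functions

$$
f(x)=\mathbf E[G_{k_i}(x)],\qquad g(x)=\mathbf E[\delta_t(k_i)G_{k_i}(x)].
$$

Let $\mathcal C$ be the set of all pairs $(f,g)$ generated by a distribution of $(G,\delta)$ on $\mathcal G\times[-M,M]$. Each $f$ is strictly decreasing on $[0,1]$, so we can define the *selection curve*

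$$
H=g\circ f^{-1}\quad\text{on } I_f=[f(1),1].
$$

**Lemma 1.** *Under Assumptions 1–4, $m(e)=H(S(e))$ for every $e\in[t,\tau]$, and*

$$
\theta=\frac{m(a)-m(b)-H(S(a))+H(S(b))}{S(a)-S(b)}. \tag{3}
$$

The clock has dropped out of (3). The data reveal $H$ at points of $[S(\tau),S(t)]$, and we need it at two points of $[S(t),1]$.

When all types share a trend $\delta$, the curve is the line $H(s)=\delta s$, and (3) is the usual diff-in-diff formula. Otherwise the curve can bend. For example, two equally likely types with $v(1)=1$ and $v(2)=2$ in (2) give

$$
H(s)=\delta_t(2)\,s+\big(\delta_t(1)-\delta_t(2)\big)\frac{\sqrt{1+8s}-1}{4}. \tag{4}
$$

The next assumption measures how many points of the curve are observed.

**Assumption 5** (Later Cohorts). *For some $c\in(0,1]$, $S(a)-S(b)\ge c$, and there are recorded dates $t\le e_1<\dots<e_J\le\tau$ with $S(e_j)-S(e_{j+1})\ge c/J$ for $j<J$.*

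If dates are exact, $S$ is continuous and $S(t)>S(\tau)$, then Assumption 5 holds for every $J$ with one constant $c$.

**Theorem 1.** *Let Assumptions 1–4 hold.*

**a.** *If $S$ takes infinitely many values on $\mathcal E\cap[t,\tau]$, then $\theta$ is point identified.*

**b.** *Let $\mathcal G$ be entire and let Assumption 5 hold. For every $A>0$ there is $J_0$, depending only on $(A,c,\mathcal G,M,f,g)$, such that the identified set for $\theta$ has diameter at most $\exp(-AJ)$ whenever $J\ge J_0$.*

Theorem 1 does not identify the clock or the distribution of types. When $\delta_t$ is constant, for instance, the data restrict them only through $f\circ\Lambda=S$.

*Remark 1.* Time-invariant covariates can be included in $k_i$. They need not be measured, provided that Assumptions 1–4 hold for the enlarged type.

*Remark 2.* Suppose that $Y_{it}(\infty)$ is independent of $E_i$ given $k_i$, and that $Y_{it}=Y_{it}(\infty)$ when $E_i>t$. We can then apply Theorem 1 to the outcome $\mathbf 1\{Y_{it}\le y\}$ with a baseline of zero. Under Assumption 3 and the condition of part a, one cross-section of outcomes identifies the counterfactual distribution of the treated.

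## 3 Estimation

The procedure fits the model to the later cohorts and evaluates the fit at the treated cohort. Let

$$
\hat S(e)=\frac1n\sum_{i=1}^n\mathbf 1\{E_i>e\},\qquad
\hat m(e)=\frac1n\sum_{i=1}^nZ_i\mathbf 1\{E_i>e\},\qquad
\hat p=\hat S(a)-\hat S(b).
$$

A candidate $\xi=(\tilde f,\tilde g,\tilde\Lambda)$ consists of a pair in $\mathcal C$ and a clock. Its fit and its implied treatment effect are

$$
\widehat Q(\xi)=\max\Big\{\sup_{e\in\mathcal E}\big|\tilde f(\tilde\Lambda(e))-\hat S(e)\big|,\ \sup_{e\in\mathcal E,\,e\ge t}\big|\tilde g(\tilde\Lambda(e))-\hat m(e)\big|\Big\},
$$

$$
\hat\theta(\xi)=\frac{\hat m(a)-\hat m(b)-\tilde g(\tilde\Lambda(a))+\tilde g(\tilde\Lambda(b))}{\hat p}.
$$

The point estimator is $\hat\theta=\hat\theta(\hat\xi)$, where $\hat\xi$ minimizes $\widehat Q$ to within $n^{-1/2}$.

For inference we allow the timing model to be misspecified. We say that Assumption 3 holds *up to $\eta$* if its equality is replaced with

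$$
\sup_{0\le e\le\tau}\mathbf E\big|\Pr\{E_i>e\mid k_i\}-G_{k_i}(\Lambda(e))\big|\le\eta .
$$

The pair $(f,g)$ is defined as before. Given a level $\alpha\in(0,1/2)$ and a tolerance $\eta\ge0$, set

$$
\rho=M\Big(\sqrt{32/(\alpha n)}+\eta\Big).
$$

The confidence interval $CI$ is the convex hull of

$$
\Big\{\theta':\ \hat p\,\big|\theta'-\hat\theta(\xi)\big|\le2\rho(1+|\theta'|)\ \text{ for some }\xi\text{ with }\widehat Q(\xi)\le\rho\Big\}. \tag{5}
$$

If $\hat p=0$, we set $CI=\mathbb R$ and $\hat\theta=0$.

No bandwidth or number of types has to be chosen. For a given clock, both $\hat\theta(\xi)$ and the constraints in $\widehat Q(\xi)\le\rho$ are linear in the distribution of $(G,\delta)$. The search over clocks is not convex.

## 4 Asymptotic Theory

Let $\ell_n=\sup\{|\theta'-\theta|:\theta'\in CI\cup\{\hat\theta\}\}$. The estimation error is at most $\ell_n$ and the length of $CI$ is at most $2\ell_n$. The distribution of the data, the recorded dates and $\eta$ may vary with $n$, while $\mathcal G$, $M$ and $\alpha$ are fixed.

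**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let Assumption 3 hold up to $\eta$.*

**a.** *For every $n$, $\Pr\{\theta\in CI\}\ge1-\alpha$.*

**b.** *Let $\mathcal G$ be entire and let $(f,g)\in\mathcal C$ be any pair that does not vary with $n$. Suppose that $\eta\to0$ and that Assumption 5 holds with fixed $c$ and $J=J_n\to\infty$. Then for all $\varepsilon\in(0,1)$ and $A>0$,*

$$
\Pr\Big\{\ell_n\le\big(n^{-1/2}+\eta\big)^{1-\varepsilon}+\exp(-AJ_n)\Big\}\to1 .
$$

**c.** *Let dates be exact and let $\eta\to0$. Whether or not $\mathcal G$ is entire, for each $c>0$ there is $\gamma>0$ such that $\Pr\{\ell_n\le(n^{-1/2}+\eta)^\gamma\}\to1$, uniformly over distributions with continuous $S$, $S(a)-S(b)\ge c$ and $S(t)-S(\tau)\ge c$.*

Take $\eta=0$. Part b gives $\ell_n=o_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$, as soon as $J_n/\log n$ is bounded away from zero. It requires no separation or rank condition. The same interval serves for discrete types, continuous types and ordinary parallel trends.

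The proof rests on the following deterministic inequality. We write $\tilde H=\tilde g\circ\tilde f^{-1}$.

**Lemma 2.** *Let $\mathcal G$ be entire and $c\in(0,1]$. There is $C>1$, depending only on $(\mathcal G,c)$, with the following property. For every $(f,g)\in\mathcal C$ and $A>0$ there is $J_0$ such that*

$$
\sup_{I_f\cap I_{\tilde f}}|\tilde H-H|\ \le\ C^J\max_{j\le J}\big|\tilde H(s_j)-H(s_j)\big|+\exp(-AJ) \tag{6}
$$

*for all $J\ge J_0$, all $(\tilde f,\tilde g)\in\mathcal C$, and all $s_1,\dots,s_J\in I_f\cap I_{\tilde f}$ that are pairwise at least $c/J$ apart.*

The important feature is that $A$ is arbitrary while $C$ does not depend on $A$. This would be classical if $\tilde H-H$ were entire. It is not: the curve (4) has a branch point at $s=-1/8$, and each candidate has branch points of its own.

The proof proceeds as follows. Candidates that fit increasingly well have a limit. That limit may differ from the truth, but it has the same selection curve, so we can use it in place of the truth. As a function of the candidate's clock, the error is then single-valued on an arbitrarily large disc with finitely many arbitrarily small holes. A polynomial factor removes the contribution of the holes.

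We next show that the conclusions cannot be strengthened in three natural ways. Let $(a,b]=(0,t]$, $M=1$, $\eta=0$ and $[\underline v,\bar v]=[1,2]$. Consider two reference distributions. In both, $\Lambda(e)=e/\tau$, $\delta_t=\theta=0$, and $Z_i$ is a fair random sign independent of $(k_i,E_i)$.

- Under $P^{PH}$, hazards are proportional and $v$ is uniform on $[1,2]$.
- Under $P^{OL}$, timing is ordered logit and $v/(1+v)$ is uniform on $[1/2,2/3]$.

Call a sequence of intervals *honest* if it has coverage at least $1-\alpha$ under every distribution that satisfies Assumptions 1–4 with the corresponding family $\mathcal G$.

**Theorem 3.** *There are positive constants $c_1,\dots,c_4$, depending only on $t/\tau$, such that the following hold.*

**a.** *Under $P^{PH}$ with exact dates, every honest interval has length at least*

$$
n^{-1/2}\exp\big(c_1\log n/\log\log n\big)
$$

*with probability at least $1-2\alpha-o(1)$. With probability tending to one, $CI$ has length at most $n^{-1/2}\exp(c_2\log n/\log\log n)$.*

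**b.** *Under $P^{PH}$ with only $J$ recorded dates in $[t,\tau]$, the identified set for $\theta$ has diameter at least $(c_3/J)^J$.*

**c.** *Under $P^{OL}$ with exact dates, every honest interval has length at least $n^{-1/2+c_4}$ with probability at least $1-2\alpha-o(1)$.*

Part a shows that Theorem 2-b is false with $\varepsilon=0$. Part b shows that finitely many dates do not give point identification in general. Part c shows that Theorem 2-b can fail when $\mathcal G$ is analytic but not entire.

## 5 Extension to Type-specific Treatment Effects

With finitely many types, timing can also identify the type structure, although no individual unit is classified. Suppose that outcomes are observed at dates $0,1,\dots,T$ with $T<\tau$.

**Assumption 6** (Finite Types).

**a.** *Assumptions 1–2 hold for $t=1,\dots,T$.*

**b.** *Equation (2) holds with $K$ types, positive shares $\pi_k$ and distinct $v(k)>0$. The clock is continuous and strictly increasing, with $\Lambda(0)=0$ and $\Lambda(\tau)=1$. Dates are exact.*

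**c.** *The $K$ vectors $(1,\delta_1(k),\dots,\delta_T(k))$ are linearly independent.*

For $K=2$, part c says that the two trends differ at some date. That date may fall after the rollout has begun.

**Theorem 4.** *Let Assumption 6 hold. Among models with at most $K$ types that satisfy Assumption 6-a and (2), with $v>0$ and $\Lambda(\tau)=1$, the clock $\Lambda$ and the values $\pi_k$, $v(k)$ and $\delta_t(k)$ are identified up to relabeling.*

*Suppose that the model also requires, for some integer $0\le r\le T-K$, that*

$$
\mathbf E[Y_{i,e+r}-Y_{i,e+r}(\infty)\mid k_i=k,\ e-1<E_i\le e]=\beta_r(k),\qquad e=1,\dots,K .
$$

*Then $\beta_r(1),\dots,\beta_r(K)$ are identified under the same labeling.*

The parameter $\beta_r(k)$ corresponds to the dynamic type-specific ATT of Shin (2024). Unlike that paper, the second statement requires effects to be constant across cohorts within a type. Theorems 1–3 do not use this restriction.

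## 6 Conclusion

When latent types adopt treatment on a common clock, the trends of later cohorts determine the counterfactual trends of earlier ones. Under proportional hazards with bounded heterogeneity and enough later treatment dates, this gives honest inference at nearly the parametric rate from one baseline outcome.

The results have limits. Some units must be treated after the outcome date, and Assumption 1 excludes selection on transitory outcome shocks. We have not shown that the rate in Theorem 2-b is uniform over $(f,g)$. Its proof also gives no explicit sample size at which the rate takes hold, and we report no simulations. The interval may be wide when the later cohorts are small.

---

# APPENDIX

## A Preliminaries and proof of Lemma 1

The probability measures on $\mathcal G\times[-M,M]$ form a weakly compact set. Weak convergence implies pointwise convergence of $(f,g)$, and hence locally uniform convergence by Montel's theorem. So $\mathcal C$ is compact.

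Compactness of $\mathcal G$ gives constants $\kappa>0$, $B\ge1$ and $d\in(0,1]$ such that, for every $(f,g)\in\mathcal C$:

- $\kappa\le-f'\le B$ on $[0,1]$;
- $\operatorname{Re}f'\le-\kappa/2$ on the closed $d$-neighborhood $N\subset O$ of $[0,1]$.

Since $N$ is convex, $|f(x)-f(y)|\ge\kappa|x-y|/2$ on $N$. Thus $f$ is injective on $N$, and $f(N)$ contains the open $\kappa d/2$-neighborhood of $I_f$. On that neighborhood $H=g\circ(f|_N)^{-1}$ is holomorphic, with a bound that is uniform over $\mathcal C$. Also, $|g'|\le M|f'|$ on $[0,1]$ because every $G'$ is negative. Hence $H$ is $M$-Lipschitz on $I_f$.

**Proof of Lemma 1.** Let $m^\infty(e)=\mathbf E[\delta_t(k_i)\mathbf 1\{E_i>e\}]$. By Assumptions 1–2,

$$
\mathbf E[Z_i\mid k_i,E_i]=\delta_t(k_i)+\mathbf E[Y_{it}-Y_{it}(\infty)\mid k_i,E_i],
$$

and the last term vanishes when $E_i>t$. Therefore $m(e)=m^\infty(e)$ for $e\ge t$, and

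$$
\theta\,\big(S(a)-S(b)\big)=m(a)-m(b)-m^\infty(a)+m^\infty(b). \tag{7}
$$

If Assumption 3 holds up to $\eta$, conditioning on $k_i$ gives

$$
|S(e)-f(\Lambda(e))|\le\eta,\qquad |m^\infty(e)-g(\Lambda(e))|\le M\eta. \tag{8}
$$

With $\eta=0$ we obtain $m^\infty=H\circ S$, which proves the lemma. ∎

## B Proof of Lemma 2

Set $C=(6B/c)(1+1/d)$. Fix $(f,g)$ and $A$, and suppose that no $J_0$ exists. Then along a sequence $J\to\infty$ there are pairs $(f_J,g_J)\in\mathcal C$ with curves $H_J$, admissible nodes $s_1,\dots,s_J$, and points $s_0\in I_f\cap I_{f_J}$ such that

$$
|H_J(s_0)-H(s_0)|>C^J\epsilon_J+\exp(-AJ),\qquad
\epsilon_J=\max_{1\le j\le J}|H_J(s_j)-H(s_j)|. \tag{9}
$$

All the points depend on $J$, and $s_0$ is not a node. The left side is bounded, so $\epsilon_J\to0$.

**Step 1: replace the truth with a limit.** Pass to a subsequence along which $(f_J,g_J)\to(f_*,g_*)\in\mathcal C$ and the empirical distribution of the nodes converges weakly. Let $H_*$ be the curve of $(f_*,g_*)$.

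An interval of length $u$ contains at most $1+uJ/c$ nodes, so the limiting distribution has no atoms. Its support is therefore an infinite subset of $I_*=I_f\cap I_{f_*}$. Each point of the support is a limit of nodes, and $\epsilon_J\to0$, so $H_*=H$ at that point. By the identity theorem,

$$
H_*=H\quad\text{on the open }\kappa d/2\text{-neighborhood of }I_*. \tag{10}
$$

**Step 2: choose a region.** Choose $R\ge8\exp(2A)/d$ such that $f_*'$ has no zero on $|w|=R$. Let $z_1,\dots,z_L$ be its distinct zeros in $|w|<R$. Each is at distance at least $d$ from $[0,1]$.

If $L\ge1$, choose $\zeta\in(0,d/2]$ so small that the closed discs of radius $\zeta$ around the $z_l$ are disjoint, lie in $|w|<R$, and

$$
\frac\zeta d\Big(\frac{2R}d\Big)^{L-1}\le\Big(\frac d2\exp(-A)\Big)^{4L}. \tag{11}
$$

Let $\Omega$ be $\{|w|\le R\}$ with the interiors of these discs removed. It does not depend on $J$, and its interior contains $[0,1]$.

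**Step 3: extend the error to $\Omega$.** The derivative $f_*'$ does not vanish on some compact neighborhood of $\Omega$. By the inverse function theorem and compactness, there are $u_1,u_2>0$ such that, for every $w$ in that neighborhood:

- $f_*$ is injective on the disc of radius $2u_1$ around $w$;
- the image of the disc of radius $u_1$ around $w$ contains the disc of radius $u_2$ around $f_*(w)$.

For large $J$ there is thus a unique $\psi_J(w)$ within $u_1$ of $w$ such that $f_*(\psi_J(w))=f_J(w)$. Locally, $\psi_J$ is $f_J$ composed with an inverse branch of $f_*$. So it is single-valued and holomorphic near $\Omega$, and $\psi_J(w)\to w$ uniformly. Define

$$
D_J(w)=g_J(w)-g_*(\psi_J(w)).
$$

This function is holomorphic near $\Omega$, and $\sup_\Omega|D_J|\to0$.

Let $w_j=f_J^{-1}(s_j)\in[0,1]$ for $j=0,\dots,J$. For large $J$, every $\psi_J(w_j)$ lies in $N$ and every $s_j$ lies in the neighborhood in (10). Hence $g_*(\psi_J(w_j))=H_*(s_j)=H(s_j)$, and

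$$
D_J(w_j)=H_J(s_j)-H(s_j),\qquad j=0,\dots,J. \tag{12}
$$

**Step 4: interpolate.** We use Hermite's formula for interpolation with prescribed poles, as in Walsh (1935). Put

$$
W(w)=\prod_{l=1}^L\Big(\frac{w-z_l}{w_0-z_l}\Big)^{\nu},\qquad \nu=\Big\lfloor\frac J{2L}\Big\rfloor,
$$

with $W=1$ if $L=0$. Let $\lambda_1,\dots,\lambda_J$ be the Lagrange basis polynomials for $w_1,\dots,w_J$. Since $W(w_0)=1$, the residue theorem gives

$$
D_J(w_0)=\sum_{j=1}^JD_J(w_j)W(w_j)\lambda_j(w_0)
+\frac1{2\pi i}\oint_{\partial\Omega}\frac{D_J(w)}{w-w_0}\,W(w)\prod_{j=1}^J\frac{w_0-w_j}{w-w_j}\,dw. \tag{13}
$$

The nodes $w_1,\dots,w_J$ lie in $[0,1]$ and are at least $c/(BJ)$ apart. After ordering them,

$$
\sum_{j=1}^J|\lambda_j(w_0)|\le\Big(\frac{BJ}c\Big)^{J-1}\sum_{j=1}^J\frac1{(j-1)!\,(J-j)!}
=\Big(\frac{2B}c\Big)^{J-1}\frac{J^J}{J!}\le\Big(\frac{6B}c\Big)^J. \tag{14}
$$

Also $|W(w_j)|\le(1+1/d)^{L\nu}\le(1+1/d)^J$. By (12), the sum in (13) has modulus at most $C^J\epsilon_J$.

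For the integral, let $\Pi(w)$ be the modulus of $W(w)\prod_j(w_0-w_j)/(w-w_j)$. On the outer circle, $|w-w_j|\ge R/2$, so

$$
\Pi(w)\le(2R/d)^{J/2}(2/R)^J=\big(8/(dR)\big)^{J/2}\le\exp(-AJ).
$$

On an inner circle, $|w-w_j|\ge d/2$. Since $\nu\ge J/(4L)$ for $J\ge 2L$, (11) gives

$$
\Pi(w)\le\Big(\frac d2\exp(-A)\Big)^J\Big(\frac2d\Big)^J=\exp(-AJ).
$$

The contour is fixed, $|w-w_0|\ge d/2$ on it, and $\sup_\Omega|D_J|\to0$. The integral term is therefore $o(\exp(-AJ))$. Together with (12), this contradicts (9). ∎

## C Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let another model generate the same observed distribution, with curve $\tilde H$. Both curves are defined on $[S(\tau),1]$. By Lemma 1, they agree at $S(e)$ for every recorded $e\ge t$.

In part a these points accumulate in $[S(\tau),1]$, so the curves coincide there. By (3), the two models have the same $\theta$.

In part b, apply Lemma 2 with $s_j=S(e_j)$ and with $A+1$ in place of $A$. By (3), the diameter is at most $4\exp(-(A+1)J)/c$. This is below $\exp(-AJ)$ for large $J$. ∎

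**Proof of Theorem 2-a.** Symmetrize with independent random signs $\varsigma_i$, and order the units by $E_i$. The sums over $\{i:E_i>e\}$ are then partial sums, so Doob's maximal inequality gives

$$
\mathbf E\sup_e|\hat m(e)-m(e)|^2\le4\,\mathbf E\sup_e\Big|\frac1n\sum_i\varsigma_iZ_i\mathbf 1\{E_i>e\}\Big|^2\le\frac{16M^2}n. \tag{15}
$$

The same bound holds for $\hat S-S$. With probability at least $1-\alpha$, both suprema are therefore at most $M\sqrt{32/(\alpha n)}$.

On that event, (8) shows that $\xi_0=(f,g,\Lambda)$ satisfies $\widehat Q(\xi_0)\le\rho$. The numerator of $\hat\theta(\xi_0)$ is within $2\rho$ of the right side of (7), and $\hat p$ is within $2\rho$ of $S(a)-S(b)$. Hence $\theta\in CI$. ∎

**A bound for parts b and c.** Let $\bar\rho=\rho\log(1/\rho)$, and take $n$ large enough that $\bar\rho\ge\rho$. By (15), both sampling errors are at most $\bar\rho$ with probability tending to one, uniformly over the model. We work on this event.

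We have $\widehat Q(\xi_0)\le2\bar\rho$. Thus $\hat\xi$ and all candidates in (5) satisfy $\widehat Q\le3\bar\rho$. Take any such candidate, and for $e\in\mathcal E$ put

$$
\sigma_e=\max\{f(\Lambda(e)),\tilde f(\tilde\Lambda(e))\}\in I_f\cap I_{\tilde f}.
$$

The two numbers in the maximum differ by at most $5\bar\rho$, and $|\sigma_e-S(e)|\le4\bar\rho$. By the Lipschitz property, $(\tilde H-H)(\sigma_e)$ is within $5M\bar\rho$ of $\tilde g(\tilde\Lambda(e))-g(\Lambda(e))$. For $e\ge t$ the latter has modulus at most $5\bar\rho$, so

$$
|(\tilde H-H)(\sigma_e)|\le10M\bar\rho,\qquad e\in\mathcal E,\ e\ge t. \tag{16}
$$

Let $\Delta$ be the supremum of $|\tilde H-H|$ over $I_f\cap I_{\tilde f}$ and over all such candidates. For $e\in\{a,b\}$, we have $|\tilde g(\tilde\Lambda(e))-g(\Lambda(e))|\le\Delta+5M\bar\rho$. Moreover $|\theta|\le2M/c$ by (7), and $\hat p-2\rho\ge c/2$ for large $n$. Combining these bounds with (5), (7) and (8) gives

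$$
\ell_n\le C_1(\Delta+\bar\rho), \tag{17}
$$

where $C_1$ depends only on $(M,c)$.

**Proof of Theorem 2-b.** Let $C$ be the constant of Lemma 2 for $c/4$. Choose $A'>\max\{A,(\log C)/\varepsilon\}$ and set

$$
J'=\min\{J_n,\lceil\log(1/\rho)/A'\rceil\}.
$$

Then $J'\to\infty$ and $J'\bar\rho\to0$.

Taking every $\lfloor J_n/J'\rfloor$-th date in Assumption 5 yields $J'$ dates whose values of $S$ are at least $c/(2J')$ apart. For large $n$, the corresponding $\sigma_e$ are at least $c/(4J')$ apart. Lemma 2 and (16) give

$$
\Delta\le10M\,C^{J'}\bar\rho+\exp(-A'J')
\le10MC\,\rho^{1-(\log C)/A'}\log(1/\rho)+\rho+\exp(-A'J_n).
$$

Since $\rho$ is of the same order as $n^{-1/2}+\eta$, the claim follows from (17) and the choice of $A'$. ∎

**Proof of Theorem 2-c.** Every $s\in[S(\tau)+4\bar\rho,S(t)]$ lies in $I_f\cap I_{\tilde f}$ and equals $S(e)$ for some $e\ge t$. By (16) and the Lipschitz property, $|\tilde H-H|\le18M\bar\rho$ on this segment. Its length is at least $c/2$ for large $n$.

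The two-constants theorem (Ransford, 1995, Section 4.3) states the following. If a holomorphic function is bounded by $B_0$ on a bounded domain and by $\epsilon\le B_0$ on a segment inside it, then its modulus at $z$ is at most $\epsilon^{\omega(z)}B_0^{1-\omega(z)}$. Here $\omega$ is the harmonic measure of the segment.

Apply this on the $\kappa d/2$-neighborhood of $I_f\cap I_{\tilde f}$, where Appendix A bounds $\tilde H-H$ uniformly. The interval $I_f\cap I_{\tilde f}$ has length at most one. By Harnack's inequality, $\omega\ge\gamma_0$ on it, for some $\gamma_0>0$ depending only on $\kappa d$ and $c$. Thus $\Delta=O(\bar\rho^{\gamma_0})$ uniformly, and (17) proves the claim for any $\gamma\in(0,\gamma_0)$. ∎

## D Proof of Theorem 3

**Upper bound in part a.** Under $P^{PH}$ we have $H=0$, and every candidate has $|\tilde g^{(J)}|\le2^J$ on $[0,1]$. Take $J=\lceil\log n/\log\log n\rceil$ dates as in Assumption 5, and interpolate $\tilde g$ at the points $\tilde f^{-1}(\sigma_e)$. By (14), (16) and the Lagrange remainder formula,

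$$
\Delta\le10\,C^J\bar\rho+2^J/J!\,.
$$

Since $2^J/J!=n^{-1+o(1)}$, (17) gives the bound.

**Alternatives.** The lower bounds use a two-point argument, as in Low (1997). Keep the reference law of $(v,E_i)$, and take a function $\delta(v)$ with $|\delta|\le1$. Set the baseline outcome to zero. Let $Y_{it}(\infty)\in\{-1,1\}$ have mean $\delta(v)$ given $(v,E_i)$. Let $Y_{it}(e)=Y_{it}(\infty)$ for $e>t$, and let $Y_{it}(e)$ be an independent fair sign for $e\le t$.

Assumptions 1–4 hold. With $x_t=t/\tau$, (7) gives

$$
|\theta|\ge|g(0)-g(x_t)|. \tag{18}
$$

Because $Z_i$ is binary, the observed law differs from the reference only through the mean of $Z_i$ given the recorded timing.

For proportional hazards, put $u=v-1$ and $\phi=u(1-u)$. Given $x_1,\dots,x_J\in[0,1]$, take

$$
\delta=\mu\prod_{j=1}^J\Big(\frac d{du}-x_j\Big)\phi^J .
$$

The polynomial $\phi^J$ has degree $2J$, and its absolute coefficients sum to $2^J$. Each operator multiplies this sum by at most $2J+1$. So $|\delta|\le1$ when $|\mu|\le(6J)^{-J}$.

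The first $J-1$ derivatives of $\phi^J$ vanish at $0$ and $1$, as does $\phi^J$. Integration by parts therefore gives

$$
g(x)=\mu\prod_{j=1}^J(x-x_j)\int_0^1\phi^J\exp(-(1+u)x)\,du. \tag{19}
$$

Jensen's inequality gives $\int_0^1\phi^J\,du\ge6^{-J}$.

**Part b.** Let the $x_j$ be the clock values of the recorded dates in $[t,\tau]$, and let $\mu=(6J)^{-J}$. Then $m(e)=0$ at all these dates, so the observed law is the reference law. Since $g(x_t)=0$, (18) and (19) give $|\theta|\ge(x_t/(36J))^J$.

**Lower bounds in parts a and c.** For proportional hazards, take every $x_j=1$ in (19). Then on $[0,1]$,

$$
|g(x)|\le(1-x)^J|g(0)|,\qquad |g'(x)|\le5J(1-x)^{J-1}|g(0)|. \tag{20}
$$

Any value $|g(0)|\le(36J)^{-J}$ is attainable.

For the ordered logit, put $y=v/(1+v)$ and $u=6y-3$, which is uniform on $[0,1]$. Take $\delta=\mu(1+v)P_J(2u-1)/3$, where $|\mu|\le1$ and $P_J$ is the Legendre polynomial. Since $1+vx=(1+v)(1-(1-x)y)$, Rodrigues' formula and integration by parts give

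$$
g(x)=\frac\mu3\Big(\frac{1-x}6\Big)^J\int_0^1\frac{u^J(1-u)^J}{(1-(1-x)y)^{J+1}}\,du .
$$

As $y/(1-y)\le2$, (20) holds again. Any value $|g(0)|\le36^{-J}/3$ is attainable.

Let $q=1-x_t$, and choose

$$
J=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor\ \text{ in part a},\qquad
J=\Big\lfloor\frac{\log n}{4\log(36/q)}\Big\rfloor\ \text{ in part c}.
$$

In both cases $|g(0)|=n^{-1/2}q^{-J}/J^2$ is attainable for large $n$.

The mean of $Z_i$ is zero given $E_i=e\le t$. It is also zero given $E_i>\tau$, because $g(1)=0$. Given $E_i=e\in(t,\tau]$, it equals $g'(e/\tau)/f'(e/\tau)$. Both models have $|f'|\ge1/5$ on $[0,1]$, so (20) bounds this mean by $25/(qJ\sqrt n)$.

The $\chi^2$ divergence for one unit is thus $O(1/(nJ^2))$. Hence the total variation distance between the two laws of the sample tends to zero. Under the reference law, an honest interval contains both $0$ and the alternative's $\theta$ with probability at least $1-2\alpha-o(1)$. By (18) and (20),

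$$
|\theta|\ge(1-q)\,n^{-1/2}q^{-J}/J^2 .
$$

Substituting the two choices of $J$ proves both bounds. ∎

## E Proof of Theorem 4

Let $m_t(e)=\mathbf E[(Y_{it}-Y_{i0})\mathbf 1\{E_i>e\}]$. On $[T,\tau]$, use the coordinate $x=\Lambda(e)$. Then

$$
S=\sum_k\pi_k\exp(-v(k)x),\qquad m_t=\sum_k\pi_k\delta_t(k)\exp(-v(k)x). \tag{21}
$$

By Assumption 6-c, the observed functions $S,m_1,\dots,m_T$ span the $K$-dimensional space $V=\operatorname{span}\{\exp(-v(k)x)\}_k$. This space is closed under differentiation and contains no nonzero constant.

Consider an observationally equivalent model with at most $K$ types. Its functions $\exp(-\tilde v_j\tilde\Lambda)$ span a space containing $V$. So there are exactly $K$ of them, and they form a basis of $V$. Order the multipliers as $\tilde v_1<\dots<\tilde v_K$, and put $h=\exp(-\tilde v_1\tilde\Lambda)$ and $q_j=\tilde v_j/\tilde v_1$.

The function $h\in V$ is smooth in $x$, positive and nonconstant. Since $h'\in V$, we can write $h'=\sum_ja_jh^{q_j}$. Then

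$$
(h^{q_K})'=q_K\sum_ja_jh^{q_K+q_j-1}\in V .
$$

Distinct powers of $h$ are linearly independent, and $q_K+q_j-1>q_K$ for $j\ge2$. Hence $a_j=0$ for $j\ge2$, so $h'=a_1h$. It follows that $\tilde\Lambda=b_1\Lambda+b_0$ on $[T,\tau]$ for some constants $b_0,b_1$.

By analyticity, $\tilde f(b_1x+b_0)=f(x)$ for all real $x$. Setting $x=0$ gives $b_0=0$, and the normalization at $\tau$ gives $b_1=1$. Thus $\tilde f=f$. This identifies $\pi_k$, $v(k)$ and $\Lambda=f^{-1}\circ S$. Equation (21) then identifies $\delta_t(k)$.

By (7), all cohort effects through date $T$ are now identified. Hence so are

$$
\sum_k\pi_k\beta_r(k)\big[\exp(-v(k)\Lambda(e-1))-\exp(-v(k)\Lambda(e))\big],\qquad e=1,\dots,K.
$$

Suppose that two solutions of this system differ by $(d_k)_k$. Then $\sum_k\pi_kd_k\big(1-\exp(-v(k)x)\big)$ vanishes at the $K+1$ distinct points $\Lambda(0),\dots,\Lambda(K)$. By Rolle's theorem and induction, a nontrivial combination of $K+1$ distinct real exponentials has at most $K$ real zeros. Therefore every $d_k$ is zero. ∎
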